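# Decentralized Adaptive TD(λ) Learning With Private Learning Rates: An Exact Stability Threshold and Network-Independent Nonasymptotic Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized adaptive temporal-difference (TD) methods spend communication on making the agents' learning rates agree. This article determines how much agreement stability requires. Let $\sin\vartheta=\gamma(1-\lambda)/(1-\gamma^2\lambda)$, where $\gamma$ is the discount factor. Each agent runs linear TD(λ) with its own nonincreasing coordinate-wise learning rates, as in AMSGrad, and averages its weight with its neighbors. If $\vartheta\le\pi/4$, any bounded mismatch between the agents is tolerated. If $\vartheta>\pi/4$, the critical ratio between their learning rates is exactly $(1+\sqrt{\sin2\vartheta})/(1-\sqrt{\sin2\vartheta})$. Below this threshold, we prove a projection-free finite-time bound under Markovian observations. Its admissible step size, rate, and constants depend neither on the number of agents nor on the undirected graph. Above the threshold, two on-policy agents with the same data and the same target, each stable alone, can diverge exponentially because they communicate. For TD(0), the transition occurs at $\gamma=1/\sqrt2$. For every $\gamma$, an explicit $\lambda<1$ removes the instability.**

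***Index Terms*—Adaptive learning rates, finite-time bounds, multiagent reinforcement learning (MARL), policy evaluation, temporal-difference (TD) learning.**

## I. Introduction

Policy evaluation is a basic task of reinforcement learning, and TD(λ) [2] is its standard solution. With linear function approximation and on-policy data, TD(λ) converges although it follows no gradient [3]. In MARL, each agent combines a local TD step with an average of its neighbors' weights. Finite-time bounds for this scheme are known when all agents use one scalar learning rate [4], [5].

Such a rate is hard to tune. For this reason, Zhu et al. [1] combined decentralized TD(λ) with AMSGrad [6], which selects a rate for each coordinate from the data. They identified the interaction between communication and adaptive rates as a main obstacle. Their algorithm, D-AMSTD(λ), handles it by running a second consensus iteration on the second-moment estimates.

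Their analysis, like others in this area, treats disagreement as a perturbation of the network average. Such an argument is informative when the network mixes much faster than the agents learn. It says little about large or poorly connected networks, and it cannot tell whether the interaction is a real source of instability. This leaves the following question:

*How closely must the agents' adaptive learning rates agree for decentralized TD(λ) to be stable on every network?*

We answer it exactly for fixed undirected networks. The answer is a critical ratio $R^*$ that depends only on $\gamma$ and $\lambda$. The contributions are as follows.

1) If the rates of different agents differ by a factor less than $R^*$, the weights converge linearly to a neighborhood of the optimal weight, uniformly over all networks (Theorem 1). No projection or boundedness of the iterates is assumed. With private rewards, a simple correction gives a residual mean-squared error $O(\alpha)$ for step size $\alpha$, with a network-independent constant (Proposition 1).

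2) The threshold is sharp (Theorem 2). For every ratio above $R^*$, fixed private rates can cause exponential divergence. AMSGrad can also generate a destabilizing mismatch by itself, even when all agents have identical hyperparameters.

3) The threshold is infinite exactly when $\lambda\ge(\sqrt2\gamma-1)/(\gamma(\sqrt2-\gamma))$. Thus long enough eligibility traces make coordination of the rates unnecessary for stability. Gradient tracking destroys this property for every $\lambda<1$ (Proposition 2).

*Organization:* Section II discusses earlier work, and Section III gives the background. Section IV presents the algorithm and assumptions. The results are stated in Section V and proved in Section VI. Section VII evaluates the threshold, and Section VIII concludes.

*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, the conjugate transpose $(\cdot)^{\mathsf H}$, and the semidefinite order $\preceq$. The operations $\odot$, $\min$, and $\max$ act entrywise. Dropping the agent index means stacking the vectors of all $N$ agents, or forming the block-diagonal matrix of their matrices. On stacked vectors, an $N\times N$ matrix $A$ acts as $A\otimes I$ and a $d\times d$ matrix $B$ as $I\otimes B$. For a random stacked vector, $\|x\|_N:=(\mathbb E\|x\|^2/N)^{1/2}$.

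## II. Related Work

Adaptive single-agent TD learning was analyzed in [7] and [8]. More recent work studies scalar step-size rules that need less tuning [9], [10], and the displacement of the TD fixed point under Adam and RMSProp [11]. Decentralized TD learning with common step sizes was analyzed in [4] and [5], and with gradient tracking in [12] and [13]. The closest work is [1], whose bound assumes bounded disagreement between the iterates and deteriorates with the size and spectral gap of the network.

In decentralized optimization, DADAM [14] uses private second moments. Chen et al. [15] showed that it can converge to a wrong point and introduced consensus on the second moments as a remedy. Their example concerns bias: unequal rates reweight unequal objectives. The failure found here occurs when all agents have the same target. Gradient tracking is known to tolerate uncoordinated scalar step sizes under network-dependent conditions [16]. To our knowledge, no earlier work gives an exact tolerance for mismatched learning rates in TD learning, or a network-independent guarantee for an adaptive decentralized TD method.

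That diffusion can destabilize stable systems goes back to Turing [17]; see [18] for coupled linear systems. Our proof uses the multiplier method of Zames and Falb [19], whose discrete form appears in [20]. Multipliers for time-varying gains appear in [21], and the phases of matrices are studied in [22]. We also use Datko's argument [23], the Poisson decomposition of Markovian noise [24], the Rota–Starr maximal inequality [25], [26], and dynamic average consensus [27]. The quantity $N_\alpha$ below is a version of the effective number of neighbors in [28]. The new step is to match a fractional-order multiplier to the phases of TD(λ) and of the graph, and to show that the resulting condition is necessary.

## III. Preliminaries

### A. Markov Decision Process and Policy Evaluation

A fixed policy induces a Markov chain on a finite set $\mathcal S$ with transition matrix $\mathbf P$ and stationary distribution $\pi$. Let $\mathbf D=\operatorname{diag}(\pi)$. For $\gamma\in(0,1)$, the value function $J(s)=\mathbb E[\sum_t\gamma^tr_t\mid s_0=s]$ is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. The matrix $\Phi$ has rows $\phi(s)^\top$.

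### B. Centralized Temporal-Difference Learning

For $\lambda\in[0,1]$, TD(λ) moves in the direction $b_t-B_t\theta$, where

$$z_t=\sum_{\tau=0}^t(\gamma\lambda)^{t-\tau}\phi(s_\tau),\qquad B_t=z_t\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top,\qquad b_t=r_tz_t. \tag{1}$$

The stationary mean of $B_t$ is

$$B=\Phi^\top\mathbf D\,\Gamma(\mathbf P)\,\Phi,\qquad \Gamma(x):=\frac{1-\gamma x}{1-\gamma\lambda x}.$$

This is the matrix $-\bar Q$ of [1]. Its asymmetry will be measured by the angle $\vartheta\in[0,\pi/2)$ defined by

$$\sin\vartheta=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}. \tag{2}$$

## IV. Multiagent Reinforcement Learning, TD(λ) Learning With Private Rates, and Assumptions

### A. Multiagent Reinforcement Learning

Agent $i\in\{1,\dots,N\}$ observes states $s_{i,t}$ and rewards $r_{i,t}=\mathcal R_i(s_{i,t},s_{i,t+1})$. It forms $z_{i,t}$, $B_{i,t}$, and $b_{i,t}$ as in (1). Put

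$$\bar b_i=\Phi^\top\mathbf D(I-\gamma\lambda\mathbf P)^{-1}\bar r_i,\qquad \bar r_i(s)=\sum_{s'}\mathbf P(s,s')\mathcal R_i(s,s').$$

The optimal weight for the average reward is $\theta^*=B^{-1}\bar b_{\mathcal D}$, where $\bar b_{\mathcal D}=N^{-1}\sum_i\bar b_i$. The agents communicate through a matrix $A=[a_{ij}]$.

### B. Decentralized TD(λ) Learning With Private Rates

With $q_{i,t}\equiv0$, Algorithm 1 is D-AMSTD(λ) without the exchange of second moments.

> **Algorithm 1** Adaptive TD(λ) Learning With Private Rates (**P-AMSTD(λ)**)
>
> **Input:** $A$; $\alpha>0$; $\beta_1,\beta_2\in[0,1)$; $0<\epsilon\le G_\infty^2$; initial weights $\theta_{i,0}$.
>
> **Initialize:** $m_{i,-1}=v_{i,-1}=0$ and $w_{i,-1}=\epsilon\mathbb 1_d$.
>
> For $t=0,1,\dots$, each agent $i$ computes:
>
> 1. $g_{i,t}=b_{i,t}-B_{i,t}\theta_{i,t}-q_{i,t}$
> 2. $m_{i,t}=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t}$
> 3. $v_{i,t}=\beta_2v_{i,t-1}+(1-\beta_2)g_{i,t}\odot g_{i,t}$
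> 4. $w_{i,t}=\min(\max(w_{i,t-1},v_{i,t}),G_\infty^2)$ and $K_{i,t}=\operatorname{diag}(w_{i,t})^{-1/2}$
> 5. $\theta_{i,t+1}=\sum_ja_{ij}\theta_{j,t}+\alpha K_{i,t}m_{i,t}$

We call $K_{i,t}$ the *gain*. The offset $q_{i,t}$ compensates for unequal rewards, and it can be zero when all $\bar b_i$ coincide. Otherwise we use

$$\hat b_{t+1}=(1-\alpha)\hat b_t+\alpha b_t,\qquad q_{t+1}=\hat b_t-A(\hat b_t-q_t),\qquad \hat b_0=q_0=0. \tag{3}$$

This recursion does not involve the weights. It exchanges one vector per round, in place of the second-moment vector of [1].

### C. Assumptions

Initial states and weights are deterministic. Let $\mathcal H_t$ be generated by the states of all agents up to time $t$.

*Assumption 1:* The chain is irreducible and aperiodic, $\Phi$ has full column rank, $\|\phi(s)\|\le1$, and $|\mathcal R_i|\le r_{\max}$.

*Assumption 2:* For all $i$ and $t$, $\Pr(s_{i,t+1}=\cdot\mid\mathcal H_t)=\mathbf P(s_{i,t},\cdot)$, and $q_{i,t}$ is $\mathcal H_t$-measurable.

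This covers both the shared trajectory of [1] and independent trajectories.

*Assumption 3:* The matrix $A$ is symmetric and stochastic, with eigenvalues $1=\sigma_1\ge\dots\ge\sigma_N\ge0$.

Any symmetric stochastic matrix has nonnegative eigenvalues after it is averaged with the identity. Connectivity is not assumed.

*Assumption 4:* The gains $K_{i,t}$ are diagonal and $\mathcal H_{t+1}$-measurable. There are constants $0<k_-\le k_+$ and $R\ge1$ such that, for all $i,j,t$,

$$k_-I\preceq K_{i,t+1}\preceq K_{i,t}\preceq k_+I,\qquad K_{i,t}\preceq R\,K_{j,t}.$$

Steps 3 and 4 always satisfy this assumption with $k_-=1/G_\infty$, $k_+=1/\sqrt\epsilon$, and $R=k_+/k_-$. They may be replaced by any rule that satisfies it, and different agents may use different rules.

## V. Main Results

Define the critical ratio

$$R^*:=\begin{cases}\infty,&\vartheta\le\pi/4,\\[1mm] \dfrac{1+\sqrt{\sin2\vartheta}}{1-\sqrt{\sin2\vartheta}},&\vartheta>\pi/4.\end{cases} \tag{4}$$

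Since $(\sin\vartheta-\cos\vartheta)^2=1-\sin2\vartheta$, every $R\ge1$ satisfies

$$R<R^*\iff\frac{2\sqrt R}{1+R}>\sin\vartheta-\cos\vartheta. \tag{5}$$

Let $e_{i,t}=\theta_{i,t}-\theta^*$ be the error, and let $h_{i,t}=\bar b_i-\bar b_{\mathcal D}-q_{i,t}$ be the uncompensated reward difference. Set $N_\alpha=1$ in general. For independent trajectories, set instead

$$\frac1{N_\alpha}=\frac1N\sum_{j=1}^N\frac{\alpha}{1-(1-\alpha)\sigma_j}\le\min\Big\{1,\ \frac1N+\frac{\alpha}{1-\sigma_2}\Big\}.$$

Finally, let $\Delta_\alpha=\sqrt{\alpha/N_\alpha}+\alpha\log(1/\alpha)$.

***Theorem 1:*** Let Assumptions 1–4 hold with $R<R^*$. There are positive constants $\alpha_0,c_0,C$, depending only on $\mathbf P,\Phi,\gamma,\lambda,r_{\max},\beta_1,k_\pm$, and $R$, such that the following holds. For every $N$, every $A$, every $\alpha\le\alpha_0$, and every $t\ge0$, with $\varrho=1-c_0\alpha$,

$$\|e_t\|_N\le C\Big(\varrho^t\|e_0\|_N+\Delta_\alpha+\max_{s\le t}\varrho^{t-s}\|h_s\|_N\Big). \tag{6}$$

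The last term vanishes when all $\bar b_i$ coincide and $q\equiv0$. For independent trajectories on a fixed connected graph, the residual mean-squared error is then $O(\alpha/N)$ as $\alpha\to0$. For private rewards, we have the following result.

***Proposition 1:*** In the setting of Theorem 1, let $N\ge2$, let the graph be connected, and let the offsets follow (3). Then, with constants of the same kind,

$$\frac1N\sum_{i=1}^N\mathbb E\|\theta_{i,t}-\theta^*\|^2\le C\Big(\varrho^{2t}\big(1+\|e_0\|_N^2\big)+\sigma_2^{\,t}+\alpha\Big). \tag{7}$$

The next theorem shows that $R^*$ cannot be increased.

***Theorem 2:*** Let $\vartheta>\pi/4$, $k_+/k_-=R>R^*$, and $\beta_1,\beta_2\in[0,1)$. There are a chain and features with $d=4$ that satisfy Assumption 1, and a number $\ell>0$, with the following properties. Consider two agents that share one trajectory and use $q\equiv0$ and $a_{12}=a_{21}=\alpha\ell/2$.

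1) Let the rewards be zero and the gains be fixed at
$$K_1=\operatorname{diag}(k_+,k_+,k_-,k_-),\qquad K_2=\operatorname{diag}(k_-,k_-,k_+,k_+). \tag{8}$$
For some common initial weight, some $c>0$, and all small $\alpha$,
$$\limsup_{t\to\infty}\ t^{-1}\log\mathbb E\|e_t\|^2\ge c\alpha.$$

2) Let both agents run Algorithm 1 with $\epsilon=k_+^{-2}$ and $G_\infty=1/k_-$. There are bounded rewards with $\bar b_1=\bar b_2=0$ and a constant $c>0$ such that the following holds. For every $\eta>0$, some common initial weight with $\|e_0\|\le\eta$ and some $T>0$ give
$$\lim_{\alpha\to0}\Pr\big(\|e_{\lfloor T/\alpha\rfloor}\|\ge c\big)=1.$$

In both cases $h\equiv0$, and no bound of the form (6) holds.

A natural attempt at a repair is gradient tracking. With fixed gains $K$ and no momentum, its mean recursion is

$$e_{t+1}=Ae_t+\alpha Ky_t,\qquad y_{t+1}=Ay_t-B(e_{t+1}-e_t),\qquad \sum_i(y_{i,t}+Be_{i,t})=0. \tag{9}$$

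***Proposition 2:*** Let $\lambda<1$ and $k_+/k_->(1+\cos\vartheta)/(1-\cos\vartheta)$. There are a chain and features satisfying Assumption 1, and a number $\ell>0$, such that (9) with the gains (8) and $a_{12}=a_{21}=\alpha\ell/2$ has an exponentially growing solution for every $\alpha\in(0,1/\ell]$.

*Remark 1:* By (2), $R^*=\infty$ exactly when
$$\lambda\ge\lambda^*(\gamma):=\frac{\sqrt2\gamma-1}{\gamma(\sqrt2-\gamma)}.$$
In this range, (6) and (7) apply to Algorithm 1 for every choice of $\beta_1,\beta_2,\epsilon$, and $G_\infty$. For a particular problem, $\vartheta$ may be replaced in Theorem 1 by any angle for which Lemma 1(a) holds. A reversible chain has a symmetric $B$, so it tolerates every finite $R$.

*Remark 2:* The residual in [1, Proposition 1] contains terms proportional to $\sqrt N/(1-\sigma_2)$ and, for $\beta_1>0$, a term that does not vanish with $\alpha$. In (7), the residual is $C\alpha$, and the graph enters only through the transient $\sigma_2^{\,t}$.

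*Remark 3:* Communication causes the failure in Theorem 2, because each agent alone satisfies Theorem 1 with $N=R=1$. The weak link can be realized with standard weights. Join two cliques of size $n$ by a perfect matching, give each edge weight $1/(2n)$, and place copies of one agent in each clique. This reproduces the example with $\alpha=1/(n\ell)$.

## VI. Nonasymptotic Analysis and Sharpness

Below, $C$ and $c$ are positive constants that may change from line to line. They never depend on $N$, $A$, $\alpha$, or $t$. We take $\alpha\le\alpha_0\le1/e$ and write $A_\alpha=(1-\alpha)A$.

### A. Stability of the Mean Dynamics

***Lemma 1:*** Under Assumptions 1 and 2:

(a) For every nonzero $u\in\mathbb C^d$, $u^{\mathsf H}Bu\ne0$ and $|\arg u^{\mathsf H}Bu|\le\vartheta$.

(b) For some $\varkappa\in(0,1)$ and all $i,t,k$,
$$\|\mathbb E[B_{i,t+k}\mid\mathcal H_t]-B\|+\|\mathbb E[b_{i,t+k}\mid\mathcal H_t]-\bar b_i\|\le C\varkappa^k.$$

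*Proof:* Direct calculation gives

$$\Gamma(x)=\frac{1-\gamma^2\lambda}{1-\gamma^2\lambda^2}\Big(1-\sin\vartheta\,\frac{x-\gamma\lambda}{1-\gamma\lambda x}\Big). \tag{10}$$

Since $\mathbf P$ is a contraction of $L^2(\pi)$,
$$\|(I-\gamma\lambda\mathbf P)y\|_\pi^2-\|(\mathbf P-\gamma\lambda I)y\|_\pi^2=(1-\gamma^2\lambda^2)(\|y\|_\pi^2-\|\mathbf Py\|_\pi^2)\ge0.$$
Hence $(\mathbf P-\gamma\lambda I)(I-\gamma\lambda\mathbf P)^{-1}$ is also a contraction. Thus $u^{\mathsf H}Bu$ is a positive multiple of a point in the disk with center $1$ and radius $\sin\vartheta$. This proves (a).

For (b), expand the trace $z_{i,t+k}$ by lags. Lags above $k/2$ contribute $O((\gamma\lambda)^{k/2})$ to both the conditional and the stationary mean. The other terms depend only on states at times at least $t+k/2$. The conditional law of these states is geometrically close in $k$ to the stationary law. ∎

The threshold arises in the next lemma.

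***Lemma 2:*** Let $0<a<b$ and $b/a<R^*$. There are $\nu\in(0,1)$ and $c>0$ such that the following holds for every $\chi\in[0,\pi/2]$. If complex vectors $u,v$ satisfy $v^{\mathsf H}u=pe^{\mathrm i\psi}$ with $p\ge0$ and $\psi\in[-\vartheta,\chi+\vartheta]$, then

$$\operatorname{Re}\big[e^{-\mathrm i\nu\chi}(u+bv)^{\mathsf H}(u+av)\big]\ge c(\|u\|^2+\|v\|^2). \tag{11}$$

*Proof:* Let $p'=\|u\|^2+ab\|v\|^2-2\sqrt{ab}\,p$, which is nonnegative. Then
$$(u+bv)^{\mathsf H}(u+av)=p'+p\big(\sqrt b\,e^{\mathrm i\psi/2}+\sqrt a\,e^{-\mathrm i\psi/2}\big)^2.$$
The square has modulus at least $(\sqrt b-\sqrt a)^2$ and argument
$$\Psi(\psi)=2\arctan\Big(\kappa\tan\frac\psi2\Big),\qquad\kappa=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$
The function $\Psi$ is odd and increasing, and $\Psi(\vartheta)\le\vartheta$. It is convex on $[0,\pi)$, because $\Psi'(\psi)=\kappa/(\cos^2\frac\psi2+\kappa^2\sin^2\frac\psi2)$ increases there. The product-to-sum formulas give
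$$\Psi(\vartheta)+\Psi(\tfrac\pi2+\vartheta)<\pi\iff\kappa^2\tan\tfrac\vartheta2\tan(\tfrac\pi4+\tfrac\vartheta2)<1\iff\frac{1-\kappa^2}{1+\kappa^2}>\sin\vartheta-\cos\vartheta.$$
The last fraction equals $2\sqrt{ab}/(a+b)$, so these inequalities hold by (5). We may therefore choose $\nu$ with
$$\max\{0,\Psi(\tfrac\pi2+\vartheta)-\tfrac\pi2\}<\tfrac{\nu\pi}2<\tfrac\pi2-\Psi(\vartheta).$$
By monotonicity of $\Psi$ and convexity of $\chi\mapsto\Psi(\chi+\vartheta)-\nu\chi$,
$$-\Psi(\vartheta)-\tfrac{\nu\pi}2\le\Psi(\psi)-\nu\chi\le\max\{\Psi(\vartheta),\ \Psi(\tfrac\pi2+\vartheta)-\tfrac{\nu\pi}2\}.$$
Both ends lie strictly inside $(-\pi/2,\pi/2)$, as does $\nu\pi/2$. The left side of (11) is therefore at least $c(p'+p)$, which implies (11). ∎

***Lemma 3:*** Let $B$ be any real matrix with the property in Lemma 1(a), and let $A$ satisfy Assumption 3. Let $0<a<b$ with $b/a<R^*$, and let symmetric matrices $K_t$ on $\mathbb R^{Nd}$ satisfy $aI\preceq K_{t+1}\preceq K_t\prec bI$. Then, for $\alpha\le\alpha_0$,
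$$\Pi_{t,s}:=(A-\alpha K_{t-1}B)\cdots(A-\alpha K_sB)\quad\text{satisfies}\quad\|\Pi_{t,s}\|\le C(1-c\alpha)^{t-s}.$$
The constants $\alpha_0,c,C$ depend only on $a,b,\vartheta$ and upper bounds for $\|B\|$ and $\|B^{-1}\|$.

*Proof: Step 1 (a damped implicit recursion).* Fix $\eta\in(0,1)$, put $\mu=1-\eta\alpha$, and consider

$$(I+\alpha K_tB)x_{t+1}=\mu Ax_t+\alpha f_t,\qquad x_0=0. \tag{12}$$

For a horizon $T$, write $|x|^2=\sum_{t\le T}\|x_t\|^2$ and $|f|^2=\sum_{t<T}\|f_t\|^2$. We claim that

$$|x|\le C\eta^{-\nu}|f|. \tag{13}$$

We may set $K_t=aI$ and $f_t=0$ for $t\ge T$. Since $\|(I+\alpha aB)^{-1}\|\le1$ and $\mu<1$, the sequence $x_t$ then decays geometrically. Define
$$v_t=Bx_{t+1},\qquad y_t=(bI-K_t)v_t,\qquad y_t'=(K_t-aI)v_t,$$
and extend all sequences by zero to negative times. Hats denote Fourier transforms, $\hat v(\omega)=\sum_tv_te^{-\mathrm i\omega t}$.

We have $y'_t=M_ty_t$, where $M_t=(b-a)(bI-K_t)^{-1}-I$ is positive semidefinite and nonincreasing. Hence, for $k\ge1$,
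$$\sum_ty_{t-k}^\top M_ty_t\le\tfrac12\sum_t\big(y_t^\top M_ty_t+y_{t-k}^\top M_ty_{t-k}\big)\le\sum_ty_t^\top M_ty_t.$$
Consider the multiplier
$$Z(\omega)=\Big(\frac{1-\mu e^{-\mathrm i\omega}}\alpha\Big)^\nu=\alpha^{-\nu}\Big(1-\sum_{k\ge1}\upsilon_ke^{-\mathrm ik\omega}\Big).$$
Because $0<\nu<1$, the binomial series gives $\upsilon_k\ge0$ and $\sum_k\upsilon_k\le1$. Parseval's identity now yields

$$\int_{-\pi}^\pi\operatorname{Re}\big[\bar Z\,\hat y^{\mathsf H}\hat y'\big]\,d\omega\ge0. \tag{14}$$

Next, let $\mathcal T(\omega)=\alpha^{-1}(I-\mu e^{-\mathrm i\omega}A)B^{-1}$. Equation (12) reads
$$(\mathcal T+b)\hat v=\hat y+\hat f.$$
Fix $\omega\in[0,\pi]$ and put $\chi=\arg(1-\mu e^{-\mathrm i\omega})\in[0,\pi/2]$, so that $\arg Z=\nu\chi$. In an orthonormal eigenbasis of $A$, the matrix $\mathcal T$ has blocks $\alpha^{-1}(1-\mu\sigma_je^{-\mathrm i\omega})B^{-1}$. The scalar factors have arguments in $[0,\chi]$, and $B^{-1}$ also has the property in Lemma 1(a). Applying Lemma 2 to each block separately and summing gives, for all $v$,

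$$\operatorname{Re}\big[e^{-\mathrm i\nu\chi}((\mathcal T+b)v)^{\mathsf H}(\mathcal T+a)v\big]\ge c(\|\mathcal Tv\|^2+\|v\|^2). \tag{15}$$

In particular, $\|(\mathcal T+b)v\|\ge c(\|\mathcal Tv\|+\|v\|)$. We also have

$$|1-g'e^{-\mathrm i\omega}|\le2|1-ge^{-\mathrm i\omega}|\qquad(0\le g\le g'\le1), \tag{16}$$

because $g'-g\le1-g\le|1-ge^{-\mathrm i\omega}|$. Thus $\|\mathcal Tv\|\ge c|Z|^{1/\nu}\|v\|$, and so $(1+|Z|)\|(\mathcal T+b)^{-1}\|\le C$.

Since $y'=(b-a)v-y$,
$$\hat y'=-(\mathcal T+a)(\mathcal T+b)^{-1}\hat y+(b-a)(\mathcal T+b)^{-1}\hat f.$$
Using (15) and $|Z|\ge\eta^\nu$, we obtain
$$\operatorname{Re}\big[\bar Z\,\hat y^{\mathsf H}\hat y'\big]\le-c\eta^\nu\|\hat y\|^2+C\|\hat y\|\|\hat f\|.$$
The same holds for negative $\omega$ by conjugation. Integration and (14) give $\|y\|_{\ell^2}\le C\eta^{-\nu}|f|$. Since $\hat v=(\mathcal T+b)^{-1}(\hat y+\hat f)$, (13) follows.

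*Step 2 (the explicit recursion).* Now let

$$x_{t+1}=(A-\alpha K_tB)x_t+\alpha f_t,\qquad x_0=0. \tag{17}$$

This is (12) with input $f_t+\eta Ax_t+K_tB(x_{t+1}-x_t)$. Moreover,
$$x_{t+1}-\mu Ax_t=\alpha(\eta Ax_t-K_tBx_t+f_t).$$
By (16) with $g'=1$, the causal map from the left side to $x_{t+1}-x_t$ has $\ell^2$ norm at most $2$. Hence $\sum_{t<T}\|x_{t+1}-x_t\|^2\le C\alpha^2(|x|+|f|)^2$, and (13) gives
$$|x|\le C\eta^{-\nu}\big((\eta+\alpha)|x|+|f|\big).$$
As $\nu<1$, we can fix $\eta$ with $2C\eta^{1-\nu}\le1/2$. For $\alpha\le\eta$, it follows that $|x|\le C|f|$.

*Step 3 (exponential decay).* Let $x_t=\Pi_{t,0}x_0$. The sequence $x_t-A_\alpha^tx_0$ solves (17) with $f_t=(A-K_tB)A_\alpha^tx_0$. Step 2 therefore gives
$$\sum_{t\ge0}\|x_t\|^2\le C\|x_0\|^2/\alpha.$$
Each factor of $\Pi_{t,s}$ has norm at most $1+C\alpha$, so $\|x_t\|\le C\|x_s\|$ whenever $0\le t-s\le\lceil1/\alpha\rceil$. Averaging over these $s$ gives $\|x_t\|\le C\|x_0\|$ for all $t$.

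The hypotheses are invariant under time shifts, so $\|\Pi_{t,s}\|\le C$ for all $s\le t$. Consequently,
$$t\|x_t\|^2\le C\sum_{s<t}\|x_s\|^2\le C\|x_0\|^2/\alpha.$$
Every product of $\lceil C'/\alpha\rceil$ consecutive factors thus has norm at most $1/2$, for a suitable constant $C'$. ∎

***Lemma 4:*** Under the hypotheses of Theorem 1, there is $c_0\in(0,1/2]$ such that $\|\Pi_{t,s}\|\le C(1-2c_0\alpha)^{t-s}$ on every sample path.

*Proof:* Choose $0<a<1$ and $b>R$ with $b/a<R^*$. Let $\underline K_t=\min_iK_{i,t}$. Divide time into epochs, where an epoch that starts at $\tau$ lasts as long as $\underline K_t\succeq a\underline K_\tau$. From one starting time to the next, $\det\underline K_t$ is multiplied by at most $a$. Hence there are at most $1+d\log(k_+/k_-)/\log(1/a)$ epochs.

Within an epoch, $a\underline K_\tau\preceq K_{i,t}\preceq R\underline K_\tau$. The change of variables $x\mapsto\underline K_\tau^{-1/2}x$ replaces $B$ by $\underline K_\tau^{1/2}B\underline K_\tau^{1/2}$ and $K_{i,t}$ by $\underline K_\tau^{-1/2}K_{i,t}\underline K_\tau^{-1/2}$. It preserves the property in Lemma 1(a). Thus Lemma 3 applies to each epoch with uniform constants. Multiplying the bounds over the epochs completes the proof. ∎

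### B. Markovian Noise and Private Rewards

The total variation of all gains together can grow with $N$. The next lemma lets us treat it one agent at a time.

***Lemma 5:*** For stacked vectors $W_s$ and integers $k_s\ge0$,
$$\Big\|\sum_sA^{k_s}W_s\Big\|^2\le16\sum_i\Big(\sum_s\|W_{i,s}\|\Big)^2.$$

*Proof:* The Rota–Starr inequality [25], [26] states that a symmetric stochastic matrix satisfies $\|\sup_{k\ge0}|A^{2k}u|\|\le2\|u\|$ for all $u\in\mathbb R^N$, with the supremum taken entrywise. Applying it also to $Au$ gives $\|\sup_k|A^ku|\|\le4\|u\|$. For a stacked unit vector $V$, put $u_i=\|V_i\|$. Then
$$V^\top\sum_sA^{k_s}W_s\le\sum_i\sup_k(A^ku)_i\sum_s\|W_{i,s}\|,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

***Proof of Theorem 1:*** *Step 1 (decomposition).* Let $\zeta_{i,t}=b_{i,t}-\bar b_i-(B_{i,t}-B)\theta^*$. Then
$$g_t=-Be_t+h_t+(B-B_t)e_t+\zeta_t.$$
By Lemma 1(b), the quantities
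$$Y_t=\sum_{k\ge0}\mathbb E[B-B_{t+k}\mid\mathcal H_t],\qquad y_t=\sum_{k\ge0}\mathbb E[\zeta_{t+k}\mid\mathcal H_t]$$
have uniformly bounded blocks. So do $\tilde B_t=B-B_t+Y_{t+1}-Y_t$ and $\tilde\zeta_t=\zeta_t+y_{t+1}-y_t$, which have zero mean given $\mathcal H_t$. Put
$$n_t=\tilde B_te_t+\tilde\zeta_t,\qquad p_t=Y_te_t+y_t+\tfrac{\beta_1}{1-\beta_1}m_{t-1}.$$
Since $m_t=g_t+\frac{\beta_1}{1-\beta_1}(m_{t-1}-m_t)$, we have

$$m_t=-Be_t+h_t+n_t+p_t-p_{t+1}+Y_{t+1}(e_{t+1}-e_t). \tag{18}$$

Define $\xi_0=0$ and $\xi_{t+1}=A_\alpha\xi_t+\alpha K_t(n_t+p_t-p_{t+1})$. From $e_{t+1}=Ae_t+\alpha K_tm_t$ and (18),

$$e_t=\xi_t+\Pi_{t,0}e_0+\alpha\sum_{s<t}\Pi_{t,s+1}\big[(A-K_sB)\xi_s+K_sh_s+K_sY_{s+1}(e_{s+1}-e_s)\big]. \tag{19}$$

*Step 2 (an envelope).* Take $c_0$ from Lemma 4, and let $U_t$ be the expression in parentheses in (6). Fix $T$ and set
$$\Lambda=\max\{1,\ \max_{t\le T}\|e_t\|_N/U_t\}<\infty.$$
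All times below are at most $T$. For $s\le t$ we have $U_s\le\varrho^{s-t}U_t$, and therefore

$$\sum_{s\le t}(1-2c_0\alpha)^{t-s}U_s\le\frac{CU_t}\alpha,\qquad\sum_{s\le t}(1-\alpha)^{2(t-s)}U_s^2\le\frac{CU_t^2}\alpha. \tag{20}$$

Let $\hat e_{i,t}=\sum_{s\le t}(\frac{1+\beta_1}2)^{t-s}(\|e_{i,s}\|+\|h_{i,s}\|)$. For small $\alpha_0$,

$$\|m_{i,t}\|+\|n_{i,t}\|+\|p_{i,t}\|\le C(1+\hat e_{i,t}),\qquad\|\hat e_t\|_N\le C\Lambda U_t. \tag{21}$$

The inequality $(1-g)g^x\le1/(x+1)$ holds for $g\in[0,1]$ and $x\ge0$. It gives $\|(I-A_\alpha)A_\alpha^k\|\le4(1-\alpha)^{3k/4}/(k+4)$. As $\varrho\ge\sqrt{1-\alpha}$,

$$\sum_{k\ge0}\varrho^{-k}\|(I-A_\alpha)A_\alpha^k\|\le C\log(1/\alpha). \tag{22}$$

*Step 3 (increments).* Write $e_{t+1}=A_\alpha e_t+\alpha u_t$ with $u_t=Ae_t+K_tm_t$. Then
$$e_{t+1}-e_t=\alpha u_t-(I-A_\alpha)A_\alpha^te_0-\alpha\sum_{s<t}(I-A_\alpha)A_\alpha^{t-1-s}u_s.$$
By (20)–(22),

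$$\alpha\sum_{s<t}(1-2c_0\alpha)^{t-1-s}\|e_{s+1}-e_s\|_N\le C\alpha\log(1/\alpha)(1+\Lambda U_t). \tag{23}$$

*Step 4 (filtered noise).* With $K_{-1}=k_+I$,
$$\xi_t=\alpha\sum_{s<t}A_\alpha^{t-1-s}\big[K_{s-1}n_s+(K_{s-1}p_s-K_sp_{s+1})+(K_s-K_{s-1})(n_s+p_s)\big].$$
We bound the three resulting sums in the norm $\|\cdot\|_N$.

The first sum has orthogonal terms, because $K_{s-1}$ and $e_s$ are $\mathcal H_s$-measurable. By (20), the part containing $\tilde B_se_s$ is at most $C\sqrt\alpha\,\Lambda U_t$. The part containing $\tilde\zeta_s$ is at most $C\sqrt\alpha$. For independent trajectories, the blocks of $K_{s-1}\tilde\zeta_s$ are conditionally independent and centered. The square of this part is then at most $C\alpha^2N^{-1}\sum_k\operatorname{tr}A_\alpha^{2k}\le C\alpha/N_\alpha$.

For $t\ge1$, summation by parts turns the second sum into
$$\alpha\Big[A_\alpha^{t-1}K_{-1}p_0-K_{t-1}p_t+\sum_{s=1}^{t-1}(I-A_\alpha)A_\alpha^{t-1-s}K_{s-1}p_s\Big].$$
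By (21) and (22), it is at most $C\alpha\log(1/\alpha)(1+\Lambda U_t)$.

For the third sum, monotonicity gives $\sum_s\|K_{i,s}-K_{i,s-1}\|\le dk_+$ for each agent. By Lemma 5 and (21), its squared Euclidean norm is at most
$$C\alpha^2\sum_i\Big(1+\max_{s<t}(1-\alpha)^{2(t-1-s)}\hat e_{i,s}^2\Big).$$
Replacing the maximum by a sum and using (20), we bound the third sum by $C\alpha+C\sqrt\alpha\,\Lambda U_t$.

Since $\alpha\log(1/\alpha)\le\sqrt\alpha$, these estimates give

$$\|\xi_t\|_N\le C(\Delta_\alpha+\sqrt\alpha\,\Lambda U_t). \tag{24}$$

*Step 5 (conclusion).* Lemma 4 holds on every sample path, so it can be used in (19) although $\Pi_{t,s}$ depends on the noise. With (20), (23), and (24), we get $\|e_t\|_N\le C(1+\sqrt\alpha\,\Lambda)U_t$. Hence $\Lambda\le C+C\sqrt\alpha\,\Lambda$. For small $\alpha_0$, this gives $\Lambda\le2C$ for every $T$. ∎

***Proof of Proposition 1:*** Let $\bar b=(\bar b_i)_i$ and $\mathsf J=\mathbb 1_N\mathbb 1_N^\top/N$. Solving (3) gives
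$$h_t=(A^t-\mathsf J)\bar b+\sum_{k<t}(1-\alpha)^{t-1-k}(I-A)A^k\bar b-\sum_{s\le t-2}\Omega_{t-2-s}(b_s-\bar b),$$
where $\Omega_n=\alpha\sum_{k\le n}(1-\alpha)^{n-k}(I-A)A^k$.

Diagonalize $A$ and split the first sum at $k=t/2$. The two deterministic terms are then at most $C(\sigma_2^{t/2}+(1-\alpha)^{t/2})$ in $\|\cdot\|_N$.

Next, $\|\Omega_n\|\le\alpha$, and splitting at $k=n/2$ gives $\|\Omega_n\|\le4/(n+2)$. Thus $\sum_n\|\Omega_n\|^2\le C\alpha$. By Lemma 1(b), the last term has squared $\|\cdot\|_N$ norm at most
$$C\sum_{n,n'}\|\Omega_n\|\|\Omega_{n'}\|\varkappa^{|n-n'|}\le C\alpha.$$
Therefore $\max_{s\le t}\varrho^{t-s}\|h_s\|_N\le C(\varrho^t+\sigma_2^{t/2}+\sqrt\alpha)$. Substituting into (6) proves (7). ∎

### C. Sharpness of the Threshold

In this subsection, $N=2$, $K=\operatorname{diag}(K_1,K_2)$ is given by (8), and
$$A=I-\alpha L,\qquad L=\frac\ell2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad M=-L-KB.$$
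Constants may depend on the instance, including $\ell$. Write $k_\pm=\bar k(1\pm\delta)$.

***Lemma 6:*** Let $\psi_0,\psi_1\in(0,\pi)$ and $\delta\in(0,1)$. Suppose that some $\chi\in(0,\min\{\psi_0,\psi_1\})$ satisfies

$$\frac{\sin\psi_0\,\sin\psi_1}{\sin(\psi_0-\chi)\sin(\psi_1-\chi)}<\delta^2. \tag{25}$$

Then $(1+\tau_0e^{\mathrm i\psi_0})(1+\tau_1e^{-\mathrm i\psi_1})=\delta^2$ for some $\tau_0,\tau_1>0$.

*Proof:* For $\tau=\sin\chi/\sin(\psi-\chi)$, we have $1+\tau e^{\pm\mathrm i\psi}=e^{\pm\mathrm i\chi}\sin\psi/\sin(\psi-\chi)$. With these choices, the product equals the left side of (25). It tends to $1$ as $\chi\to0$, so it takes the value $\delta^2$. ∎

***Lemma 7:*** Suppose that $h\equiv0$ and that the gains equal $K$ from time $\tau$ on. Put $S^2=\|e_\tau\|^2+\alpha\|m_{\tau-1}\|^2+r_{\max}^2$. For fixed $T$, small $\alpha$, and $0\le t\le\lceil T/\alpha\rceil$, we have $\|m_{\tau+t-1}\|\le\beta_1^t\|m_{\tau-1}\|+C_TS$. Moreover,
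$$\mathbb E\Big[\max_{t\le\lceil T/\alpha\rceil}\|e_{\tau+t}-\exp(\alpha tM)e_\tau\|^2\,\Big|\,\mathcal H_\tau\Big]\le C_T\,\alpha S^2.$$

*Proof:* Relabel $\tau$ as $0$. We have
$$\|e_{t+1}-e_t\|\le C\alpha(\|e_t\|+\|m_t\|),\qquad\sum_{s<t}\|m_s\|\le C\|m_{-1}\|+C\sum_{s<t}(\|e_s\|+r_{\max}).$$
Gronwall's inequality gives $\|e_t\|+\sum_{s<t}\|e_{s+1}-e_s\|\le C_TS$, and the bound on $m$ follows. Summing (18) gives $e_t=e_0+\alpha\sum_{s<t}Me_s+E_t$, where
$$E_t=\alpha K\Big(\sum_{s<t}n_s+p_0-p_t+\sum_{s<t}Y_{s+1}(e_{s+1}-e_s)\Big).$$
Here $\|n_s\|\le C_TS$ and $\|p_s\|\le C_TS/\sqrt\alpha$. By Doob's inequality, $\mathbb E\max_t\|E_t\|^2\le C_T\alpha S^2$. Apply Gronwall's inequality again and use $\|(I+\alpha M)^t-\exp(\alpha tM)\|\le C_T\alpha$. ∎

***Proof of Theorem 2:*** *Step 1 (an unstable mean system).* The hypothesis $R>R^*$ means $\delta^2>\sin2\vartheta$. Start from the deterministic cycle $s\mapsto s+1$ on $\mathbb Z_n$, and let $\varpi=e^{2\pi\mathrm i/n}$. By (10), $\arg\Gamma$ takes both values $\pm\vartheta$ on the unit circle. For large $n$, we can therefore choose $j,k$ such that $\pm j,\pm k$ are distinct modulo $n$, while $\arg\Gamma(\varpi^j)$ and $\arg\Gamma(\varpi^k)$ are as close as desired to $-\vartheta$ and $\vartheta$.

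Identify $\theta\in\mathbb R^4$ with $(u_1,u_2)=(\theta_1+\mathrm i\theta_2,\theta_3+\mathrm i\theta_4)$. For $\kappa_0,\kappa_1>0$, define the features by
$$\phi(s)^\top\theta=\operatorname{Re}\big[\kappa_0(u_1+u_2)\varpi^{js}+\kappa_1(u_1-u_2)\varpi^{ks}\big].$$
By orthogonality of the Fourier modes, $\Phi$ has full column rank and $B$ is complex linear. Its eigenvectors $(1,1)$ and $(1,-1)$ have eigenvalues $\mu_0=\kappa_0^2\Gamma(\varpi^j)$ and $\mu_1=\kappa_1^2\Gamma(\varpi^k)$.

Consider the states in which agent 1 holds $(x+y,x-y)$ and agent 2 holds $(x-y,x+y)$, with $x,y\in\mathbb C$. They form an invariant subspace on which $M$ acts as

$$-\begin{pmatrix}\bar k\mu_0&\delta\bar k\mu_1\\ \delta\bar k\mu_0&\ell+\bar k\mu_1\end{pmatrix}. \tag{26}$$

A number $\varsigma$ is an eigenvalue of (26) exactly when

$$\Big(1+\frac{\varsigma}{\bar k\mu_0}\Big)\Big(1+\frac{\varsigma+\ell}{\bar k\mu_1}\Big)=\delta^2. \tag{27}$$

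Choose $\varsigma$ with argument slightly below $\pi/2$, and choose $\ell$ much larger than $|\varsigma|$. The two fractions in (27) then have arguments $\psi_0$ and $-\psi_1$, with $(\psi_0,\psi_1)$ as close as desired to $(\pi/2+\vartheta,\vartheta)$. At this limit and at $\chi=\vartheta-\pi/4$, the left side of (25) equals
$$\frac{\cos\vartheta\,\sin\vartheta}{\sin(3\pi/4)\sin(\pi/4)}=\sin2\vartheta<\delta^2.$$
Thus Lemma 6 applies. We choose $\kappa_0,\kappa_1$ so that the fractions have moduli $\tau_0,\tau_1$. Then (27) holds with $\operatorname{Re}\varsigma>0$. Multiplying $\varsigma,\ell,\kappa_0^2,\kappa_1^2$ by a small common factor ensures $\|\phi\|\le1$.

Let $e^\circ$ be the state $(x,y)=(1,0)$, in which the agents agree. Since $\delta\bar k\mu_0\ne0$, a left eigenvector of (26) has a nonzero first entry. Hence $\|\exp(tM)e^\circ\|\ge c\,e^{t\operatorname{Re}\varsigma}$. Choose $a_0\in(0,\operatorname{Re}\varsigma)$ different from the real parts of all eigenvalues of $M$. We obtain the following property.

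(U) No eigenvalue of $M$ has real part $a_0$, and $e^\circ$ has a nonzero spectral projection onto the eigenvalues with real part above $a_0$.

Spectral projections are continuous, so (U) survives small perturbations of $B$.

*Step 2 (an ergodic chain).* Let $r=2\sqrt\epsilon+2G_\infty/\sqrt{1-\beta_2}$. Choose $n_0\ge1$ with $r(\gamma\lambda)^{n_0}/(1-\gamma\lambda)\le\sqrt\epsilon/2$. Add a corridor made of two consecutive segments. Segment $i\in\{1,2\}$ consists of $n_0$ states, then a state $X_i$, then one of two states selected by a fair coin. All corridor features are zero except
$$\phi(X_1)=\tfrac12(0,0,1,1)^\top,\qquad\phi(X_2)=\tfrac12(1,1,0,0)^\top.$$
The corridor leads to state $0$ of the cycle. From each cycle state, the chain jumps to the start of the corridor with probability $p$. The trajectory begins at the start of the corridor.

For $p\in(0,1)$, the chain is irreducible. It is aperiodic because it has closed paths of consecutive lengths. At $p=0$, its only stationary distribution is uniform on the cycle. Hence $B$ tends to the matrix of Step 1 as $p\to0$. Fix $p>0$ so small that (U) holds.

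*Step 3 (part 1).* Split $x=x_u+x_s$ into its spectral components with real parts above and below $a_0$. With suitable Euclidean norms on the two subspaces, the form $V(x)=|x_u|^2-|x_s|^2$ satisfies
$$V(\exp(M)x)\ge e^{2a_0}V(x)+c\|x\|^2.$$
By (U), we can scale the second norm so that $V(e^\circ)>0$.

Put $\mathfrak L_t=V(e_t)-\alpha\|m_{t-1}\|^2$ and $n_\alpha=\lceil1/\alpha\rceil$. Lemma 7 with $r_{\max}=0$ gives
$$\mathbb E[\mathfrak L_{t+n_\alpha}\mid\mathcal H_t]\ge e^{2a_0}\mathfrak L_t+(c-o(1))\big(\|e_t\|^2+\alpha\|m_{t-1}\|^2\big),$$
where $o(1)\to0$ as $\alpha\to0$, uniformly in $t$. For $e_0=e^\circ$ and small $\alpha$, it follows that
$$\mathbb E\|e_{kn_\alpha}\|^2\ge c\,\mathbb E\mathfrak L_{kn_\alpha}\ge c\,e^{2a_0k}V(e^\circ)$$
for all $k\ge0$. This proves part 1.

*Step 4 (part 2).* Pay agent $i$ the reward $\pm r$ on leaving $X_i$, according to the coin, and zero otherwise. Then $\bar r_i=0$, so $\bar b_i=0$ and $\theta^*=0$. Let $c_1=\sqrt\epsilon(1-\gamma\lambda)/4$.

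As long as $\|e_t\|\le c_1$, we have $\|B_{i,t}e_{i,t}\|\le\sqrt\epsilon/2$. At $X_i$, the choice of $n_0$ gives $r\|z_{i,t}-\phi(X_i)\|\le\sqrt\epsilon/2$. Consequently, the first two coordinates of $g_{1,t}$ stay within $[-\sqrt\epsilon,\sqrt\epsilon]$. At the first visit to $X_1$, its last two coordinates have magnitude at least $r/2-\sqrt\epsilon=G_\infty/\sqrt{1-\beta_2}$. The same holds for agent 2 with the two pairs of coordinates exchanged.

Let $\tau$ be the time of the first exit from the corridor, which is deterministic and independent of $\alpha$. Algorithm 1 therefore has exactly the gains (8) from time $\tau$ until $\|e_t\|$ first exceeds $c_1$.

Let $e_0$ be a positive multiple of $e^\circ$ with $\|e_0\|<\min\{\eta,c_1/2\}$. By (U), there is a first time $T$ at which $\|\exp(TM)e_0\|=c_1/2$. Up to time $\tau$, the error changes by $O(\alpha)$ and the momentum stays bounded. Continue the process from time $\tau$ with the fixed gains (8). By Lemma 7, with probability tending to one, it stays within $c_1/8$ of $\exp(\alpha tM)e_0$ for all $t\le T/\alpha$. On this event, it remains in the ball of radius $c_1$ and hence coincides with Algorithm 1. For small $\alpha$, it also satisfies $\|e_{\lfloor T/\alpha\rfloor}\|\ge c_1/4$. ∎

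***Proof of Proposition 2:*** In the variables $(e,y+Be)$, recursion (9) is multiplication by $I+\alpha M'$, where $M'$ does not depend on $\alpha$. A nonzero number $\varsigma$ is an eigenvalue of $M'$ when the system
$$(\varsigma+L)e=Ky,\qquad(\varsigma+L)y=-\varsigma Be$$
has a nonzero solution. Any such solution satisfies the constraint in (9). On the invariant subspace of Step 1 above, the eigenvalue condition becomes
$$\Big(1+\frac{\varsigma}{\bar k\mu_0}\Big)\Big(1+\frac{(\varsigma+\ell)^2}{\varsigma\bar k\mu_1}\Big)=\delta^2.$$
With the same choices of $j,k,\varsigma,\ell$, both $\psi_0$ and $\psi_1$ approach $\pi/2+\vartheta$. At $\chi=\vartheta>0$, the left side of (25) approaches $\cos^2\vartheta$, which is less than $\delta^2$ by hypothesis. Lemma 6 again yields an eigenvalue with positive real part. Such an eigenvalue persists under the perturbation in Step 2, and $|1+\alpha\varsigma|>1$ whenever $\operatorname{Re}\varsigma>0$. ∎

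## VII. Numerical Values of the Threshold

Table I lists rounded values of (4) and of $\lambda^*(\gamma)$. They are evaluations of the formulas; no simulations are reported.

**Table I.** Critical ratio $R^*$ and critical trace parameter $\lambda^*$

| $\gamma$ | $R^*$ at $\lambda=0$ | $R^*$ at $\lambda=0.5$ | $R^*$ at $\lambda=0.9$ | $\lambda^*(\gamma)$ |
|---|---|---|---|---|
| 0.9 | 16.5 | 382 | $\infty$ | 0.589 |
| 0.99 | 3.2 | 5.3 | 43.5 | 0.953 |
| 0.999 | 1.9 | 2.3 | 4.2 | 0.995 |

The setting $\gamma=\lambda=0.9$ used in [1] needs no coordination for stability. For TD(0) with $\gamma=0.999$, a factor of two between learning rates can already cause divergence. More generally, TD(0) has $R^*-1\sim2(8(1-\gamma))^{1/4}$ as $\gamma\to1$.

## VIII. Conclusion

This article has found the critical mismatch of learning rates for decentralized TD(λ). Below it, private nonincreasing adaptive rates admit a finite-time bound that holds uniformly over undirected networks. Above it, communication can destabilize agents that are stable alone.

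The boundary case $R=R^*$ is not decided. The constants have not been optimized, and the epoch argument of Lemma 4 can make them exponential in $d$ when $k_+/k_-\ge R^*$. The exact thresholds for directed graphs, time-varying graphs, and nonmonotone rates remain open.
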